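# Energy Scale Degradation Beyond Minor-Embedding: A Square-Root Law for Locally Programmed Two-Dimensional Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing an Ising problem on sparse hardware requires strong auxiliary couplings, and rescaling them to the hardware range compresses the problem's energies. Dinh and Cong proposed that this compression grows as $\sqrt\Delta$ with the degree $\Delta$, and proved a lower bound of that order for one embedding of a star. We determine, up to polylogarithmic factors, the best that any locally programmed, energy-preserving encoding can do in two dimensions. Consider a classical or quantum lattice Hamiltonian with $N$ terms of norm at most $\lambda$, each depending arbitrarily on $O(1)$ problem couplings. Suppose it reproduces, within expected error $n\sqrt\Delta$, the ground energy of every $n$-spin problem with couplings in $\{0,\pm1\}$ and maximum degree at most $\Delta$, where $C\log n\le\Delta<n$. We prove that $\lambda N=\Omega(n^2\sqrt\Delta)$. We then construct a two-body Ising simulator with $N=n^2\,\mathrm{polylog}\,n$ and $\lambda=O(\sqrt\Delta\log^{3/2}n)$. For every such problem, with high probability over a random relabeling of the spins, its ground energy is exact and all its ground states decode to optimal solutions. The standard clique embedding needs $\lambda$ of order $\Delta$ in the worst case. Our results concern energies and do not address annealing times or sampling probabilities.

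## 1. Introduction

An Ising machine minimizes a problem Hamiltonian by realizing it as the energy of a physical system. The physical interactions are short-ranged and bounded, while a problem spin may interact with many others. Minor-embedding (Choi, 2008; 2011) represents each spin by a chain of qubits held together by couplings of strength $\lambda$. The machine then divides all energies by a factor of order $\lambda$.

Dinh and Cong (2025) call this effect *energy scale degradation*. Their Lemma 4.2 shows, in a Gibbs sampling model, that a two-qubit chain at the center of a star of degree $\Delta$ needs $\lambda=\Omega(\sqrt\Delta)$. Their Theorem 5.1 gives a sufficient strength in terms of chain conductance, which is of order $\Delta$ for path-shaped chains. They conclude that the degradation belongs to the hardware and that better embeddings will not remove it.

These results leave two questions. A bound for one embedding does not exclude a better encoding, perhaps one using parity variables, error correction or quantum gadgets. Conversely, it is unclear whether any encoding of comparable size achieves $\sqrt\Delta$ on every instance.

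In this work we answer both questions for two-dimensional simulators that preserve the ground energy and are *locally programmed*, meaning that each hardware term reads boundedly many problem couplings. Our contributions are as follows.

- **A lower bound for every such encoding.** For any problem graph with $m$ edges and large average degree $\Delta$, a simulator with $N$ terms that handles all $\pm1$ couplings has $\lambda N=\Omega(m\sqrt\Delta)$. One that handles all graphs of maximum degree at most $\Delta$, for $\Delta\ge C\log n$, has $\lambda N=\Omega(n^2\sqrt\Delta)$ (Theorem 3.3).
- **A matching construction.** With $n^2\,\mathrm{polylog}\,n$ spins, strength $O(\sqrt\Delta\log^{3/2}n)$ suffices for every instance with $O(\log n)$-bit couplings in $[-1,1]$, with high probability over a relabeling (Theorem 4.1). The strength depends on the Euclidean norm of the couplings at a spin, whereas the chain volume of Dinh and Cong is their $\ell_1$ norm.
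- **The cost of avoiding degradation.** In this model, simulating all fully connected problems at unit strength requires $n^{5/2}$ terms, and this many suffice, up to polylogarithmic factors (Corollary 4.7).

**Related work.** Choi (2008) and Fang and Warburton (2020) give sufficient chain strengths, which are linear in the degree in the worst case. For random spin glasses, Venturelli et al. (2015) and Raymond et al. (2020) support a square-root rule by experiments and heuristic arguments. Penalty strengths in the parity encoding of Lechner et al. (2015) are studied by Albash et al. (2016) and by Lanthaler and Lechner (2020), who find quadratic growth for the complete antiferromagnet. Each of these results concerns a particular encoding.

Without geometric constraints, classical degree reduction is possible at constant strength (Papadimitriou and Yannakakis, 1991). Aharonov and Zhou (2018) show that its quantum analogue fails, and Harley et al. (2023) bound the strength of gadgets that reduce locality. Mozgunov (2023) and Apel and Baspin (2023) give two-dimensional quantum simulators of polynomial strength, and the latter ask for lower bounds on the strength. Harley and Christandl (2026) reduce strengths by extrapolating within a phase, which is a different task. Our lower bound applies to classical targets and assumes nothing about gaps or eigenstates.

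Two of our lemmas are forms of known facts about Max-Cut. Lemma 3.1 parallels the nonadaptive query lower bound of He (2026). Lemma 4.3 is a version of the theorem that $O(\varepsilon^{-2})$ sampled vertices determine the Max-Cut density to within $\varepsilon$ (Bender and Krauthgamer, 2026; Bei and Wu, 2026). We prove the versions we need. Our use of the contraction inequality follows Rudelson and Vershynin (2007). Cutting a lattice Hamiltonian into boxes goes back at least to Bansal et al. (2009), and we use randomly shifted dissections as Arora (1998) does. The new steps are the multiscale transfer from indistinguishability to interaction strength (Lemma 3.2) and the two fault-tolerant trees (Lemmas 4.4 and 4.5).

**Organization.** Section 2 fixes notation and states the tools we cite. Section 3 defines the model and gives the lower bound. Section 4 gives the construction, and Section 5 discusses limitations. Proofs are in the Appendix.

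## 2. Preliminaries

### 2.1 Ising Problems

An *instance* is a symmetric $n\times n$ matrix $J$ with zero diagonal and entries in $[-1,1]$. Its Hamiltonian and ground energy are
$$H_p(x)=\sum_{i<j}J_{ij}x_ix_j,\qquad \mathrm{OPT}(J)=\min_{x\in\{\pm1\}^n}H_p(x).$$
The degree of spin $i$ is the number of nonzero $J_{ij}$. Since $H_p$ is multilinear, its minimum over $[-1,1]^n$ is also $\mathrm{OPT}(J)$. In particular, $\mathrm{OPT}(J)\le0$.

### 2.2 Chain Strength in the Worst Case

The standard clique embedding uses $O(n^2)$ qubits, with a path for each spin and a coupler for each pair. Chain strength $O(\Delta)$ keeps its ground states unbroken (Choi, 2008; 2011).

Linear strength can be necessary even after relabeling the spins. Take $J_{ij}=1$ for all pairs, with $n$ even, so that the ground states are the configurations with zero sum. Cut the path of spin $i$ so that one side carries about $n/3$ couplers. Choose a ground state in which all the corresponding neighbors agree with $i$. Reversing that side gains about $2n/3$ and costs $2\lambda$.

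### 2.3 Codes, Proximity Proofs and Contraction

We use three published results.

**Codes** (Spielman, 1996). There are constants $\ell_0$ and $\delta_0>0$ such that every message length $\ell_02^j$ has a systematic binary code of rate $1/4$ with an encoding circuit of linear size. A polynomial-time decoder recovers the message from any word within relative distance $\delta_0$ of its codeword. On other words we let the decoder return some message.

**Assignment testers** (Ben-Sasson and Sudan, 2008; Dinur, 2007; see also Goldreich and Meir, 2007). There is a constant $c_0>0$ with the following property. A Boolean circuit of size $s$ can be converted into $s\,\mathrm{polylog}\,s$ constraints, each on $O(1)$ input bits and auxiliary bits. Every accepted input has an extension satisfying all the constraints. If an input has relative Hamming distance $d$ from the accepted inputs, every extension violates at least a fraction $c_0d$ of them.

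**Contraction** (Ledoux and Talagrand, 1991, eq. (4.20)). For vectors $a_t\in\mathbb R^r$ and independent uniform signs $\xi_t$,
$$\mathbb E\max_{z\in[-1,1]^r}\sum_t\xi_t|\langle z,a_t\rangle|\le\mathbb E\Big\|\sum_t\xi_ta_t\Big\|_1. \tag{1}$$

## 3. Energy Scale Degradation for Locally Programmed Simulators

### 3.1 The Model

Each *cell* of $\mathbb Z^2$ carries a quantum system of arbitrary finite dimension. A *plaquette* is a $2\times2$ square of cells. Any bounded interaction range reduces to plaquette interactions by merging cells.

> **Simulator of size $N$, strength $\lambda$ and fan-in $q$**
>
> 1. *Geometry.* An instance $J$ is mapped to $\hat H(J)=\sum_{u=1}^Nh_u(J)$, where the $h_u$ are Hermitian and act on distinct plaquettes.
> 2. *Strength.* Every term satisfies $\|h_u(J)\|\le\lambda$.
> 3. *Local programming.* Each $h_u$ is an arbitrary function of at most $q$ couplings. The plaquettes, the couplings they read and these functions are chosen before $J$ is given, possibly at random.
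> 4. *Accuracy.* Let $F(J)$ be the least eigenvalue of $\hat H(J)$. The simulator has *error* $\delta$ on a class of instances if $\mathbb E|F(J)-\mathrm{OPT}(J)|\le\delta$ for every $J$ in the class.

Hardware with terms of norm at most one runs $\hat H/\lambda$. Thus $\lambda$ plays the role of the rescaling factor of Dinh and Cong.

Additive constants are included in the terms. For example, a chain coupler is written as a multiple of $1-s_us_v$. A fixed minor-embedding or parity encoding whose ground states satisfy its constraints is then a simulator with error zero and bounded fan-in.

Some restriction on programming is necessary. An unrestricted compiler could solve the instance and write the answer into the terms as constants.

### 3.2 Insensitivity to a Planted Solution

Fix a graph $G$ with $n$ vertices and $m$ edges, and fix $p,\theta\in(0,1]$. We compare two distributions on instances supported on $G$.

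Under $P_0$ the couplings are independent. Each is zero with probability $1-p$ and is otherwise a uniform sign. Under $P_1$ we first draw a uniform $\sigma\in\{\pm1\}^n$. We then proceed as under $P_0$, except that a nonzero $J_{ij}$ equals $-\sigma_i\sigma_j$ with probability $(1+\theta)/2$.

**Lemma 3.1 (Few couplings do not reveal the planting).** *Let $S$ be a set of at most $s$ edges, and put $u=p\theta^2\sqrt{2s}$. The marginals on $S$ satisfy*
$$\|P_1^S-P_0^S\|_1\le6\min\{1,u^{3/2}\}.$$

A small box of hardware therefore cannot distinguish the distributions. A large box can, but joining large boxes changes the energy only along their boundaries. Summing over scales gives the next lemma.

**Lemma 3.2 (Response of the ground energy).** *Every simulator defined on the instances in $\{0,\pm1\}^{E(G)}$ satisfies*
$$|\mathbb E_{P_1}F-\mathbb E_{P_0}F|\le200\sqrt q\,\lambda N\,p\theta^2 .$$

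### 3.3 The Lower Bound

The simulator's response is quadratic in $\theta$. The planted configuration has mean energy $-\theta pm$, which is linear in $\theta$. It falls well below the unplanted optimum once $\theta$ is a large multiple of $1/\sqrt\Delta$.

**Theorem 3.3 (Square-root barrier).** *Let $\Delta\ge1024$. Suppose a simulator has error $n\sqrt\Delta$ on one of the following classes.*

*(a) All $\pm1$ couplings on a fixed graph with $n$ vertices, $m$ edges and average degree $\Delta$.*

*(b) All instances with entries in $\{0,\pm1\}$ and maximum degree at most $\Delta$, where $30\ln n\le\Delta\le n-1$. In this case put $m=\binom n2$.*

*Then*
$$\boxed{\;\lambda N\ge\frac{m\sqrt\Delta}{12800\sqrt q}\;}$$

In case (a) the layout may be tailored to the graph. In both cases, bounded fan-in and $O(1)$ terms per programmable pair force $\lambda=\Omega(\sqrt\Delta)$.

## 4. A Simulator That Meets the Barrier

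Call $J$ *$\Delta$-bounded* if $\sum_jJ_{ij}^2\le\Delta$ for every $i$ and its entries are multiples of $2^{-B}$, for a fixed $B=O(\log n)$. This includes all instances of maximum degree at most $\Delta$ with that precision.

**Theorem 4.1 (Square-root strength suffices).** *For $n\ge2$ and $1\le\Delta\le n$ there is a simulator of size $n^2\,\mathrm{polylog}\,n$, strength $O(\sqrt\Delta\log^{3/2}n)$ and fan-in $O(1)$ with the following properties. It is a two-body Ising model with $O(1)$ spins per cell, and only its local fields depend on $J$. Its only randomness is a uniform relabeling of the spins. It has a polynomial-time readout $s\mapsto x(s)\in\{\pm1\}^n$. For every $\Delta$-bounded $J$ and every fixed $\sigma\in\{\pm1\}^n$, with probability at least $1-3n^{-7}$:*

*(i) every hardware configuration $s$ satisfies*
$$\hat H(s)\ge\min\{H_p(x(s)),\ \mathrm{OPT}(J)+n\sqrt\Delta\};$$

*(ii) some configuration $s$ has $x(s)=\sigma$ and $\hat H(s)=H_p(\sigma)$.*

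Take $\sigma$ to be optimal. Then the ground energy is exactly $\mathrm{OPT}(J)$. Moreover, a configuration with excess energy $\gamma<n\sqrt\Delta$ reads out a solution within $\gamma$ of optimal.

### 4.1 Random Relabeling

Add isolated spins so that $n$ is a power of two. Let $A$ be $J/2$ after relabeling, so that $H_p(x)=x^\top Ax$, and put
$$T=6\sqrt{\Delta\ln n}.$$
For a dyadic interval $I\subseteq[n]$ of length at least two, let $I_1,I_2$ be its halves.

Call $A$ *regular* if, for all dyadic $I,C$ of equal length $r\ge2$ and all $z\in[-1,1]^I$,
$$\big|\,\|z^\top A_{I,C_1}\|_1-\|z^\top A_{I,C_2}\|_1\big|\le rT. \tag{2}$$
Call $x\in\{\pm1\}^n$ *balanced* if, for every dyadic $I$ of length at least two and every $j\in[n]$,
$$\Big|\sum_{i\in I_1}x_iA_{ij}-\sum_{i\in I_2}x_iA_{ij}\Big|\le T. \tag{3}$$

**Lemma 4.2.** *For a $\Delta$-bounded $J$ and a fixed $\sigma$, with probability at least $1-3n^{-7}$ the matrix $A$ is regular and the relabeled $\sigma$ is balanced.*

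For a power of two $k\le n$, let $A_k$ be the leading $k\times k$ block of $A$. Its ground energy density is $e_k=k^{-2}\min_{y\in\{\pm1\}^k}y^\top A_ky$.

**Lemma 4.3.** *If $A$ is regular, then $e_k\ge e_n-3T/k$. If $x$ is balanced and $y$ is its restriction to $[k]$, then*
$$k^{-2}y^\top A_ky\le n^{-2}x^\top Ax+3T/k.$$

### 4.2 Verifying Local Fields in the Presence of Faults

We first describe the simulator through *records*, which hold data, and weighted *checks* on those records. All numbers are stored in fixed point with $O(\log n)$ bits, enough to hold their intended values exactly. A check serving a square of side $r$ has weight $r$, which is about the number of wires that can cross the square's boundary.

The *verifier for $A_k$* is a quadtree. Its nodes are the pairs $v=(I,C)$ of dyadic subintervals of $[k]$ of equal length $r$, called the *side* of $v$. The children of $v$ are $v_{ab}=(I_a,C_b)$ for $a,b\in\{1,2\}$. Node $v$ holds a record $(x^v,g^v)\in\{\pm1\}^I\times\mathbb R^C$, where $g^v$ is meant to equal $(x^v)^\top A_{I,C}$.

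A node of side $r\ge2$ has one check, of weight $r$. It requires, for all $a$ and $b$:

- (V1) $x^{v_{ab}}=x^v|_{I_a}$;
- (V2) $g^v|_{C_b}=g^{v_{1b}}+g^{v_{2b}}$;
- (V3) $\|g^{v_{1b}}-g^{v_{2b}}\|_\infty\le T$.

A leaf $(\{i\},\{j\})$ holds a second record, a number $\alpha$. It has two checks of weight one: $g^v=x^v\alpha$, and the *input check* $\alpha=A_{ij}$. Only the input checks depend on the instance.

Let $f(v)$ be the total weight of failed checks in the subtree rooted at $v$, and let
$$\mathrm{err}(v)=\|g^v-(x^v)^\top A_{I,C}\|_1 .$$

**Lemma 4.4 (Fault-tolerant verification).** *Let $A$ be regular. For any values of the records, every node $v$ of side $r$ with $f(v)<r$ satisfies*
$$\mathrm{err}(v)\le4T\log_2r\cdot f(v).$$

One failed check of weight $r$ hides $r^2$ couplings, so one might expect an error of order $r^2$. Regularity and (V3) prevent this, because any three children determine the fourth child's true fields up to $\ell_1$ error $O(rT)$.

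### 4.3 Turning a Verified Number into Energy

The verifier certifies a number that can be of order $n^2$. Writing it into a few local fields would require very large strength. We instead broadcast the energy *density* to $n^2$ leaves. Every region also tests that density against a subproblem, so a region that disconnects itself cannot claim a much lower value.

The *energy tree* is the quadtree of dyadic squares $Q\subseteq[n]^2$. A node $Q$ of side $k$ holds a record $\mu_Q\in[-1,1)$. It owns a private copy of the verifier for $A_k$, whose root record we denote by $(x^Q,g^Q)$. It has one check, of weight $k$, requiring:

- (E1) $\mu_{Q'}=\mu_Q$ for every child $Q'$;
- (E2) $\langle g^Q,x^Q\rangle\le\mu_Qk^2+3Tk$, with the term $3Tk$ omitted at the root.

For an assignment $R$ of all records, let $f(R)$ be the total weight of failed checks, and let $x(R)$ be $x^Q$ at the root. Define
$$\mathcal H(R)=\sum_{\text{leaves }Q}\mu_Q+\Lambda f(R),\qquad\Lambda=20T\log_2n+\sqrt\Delta .$$

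**Lemma 4.5 (Low energies are preserved).** *If $A$ is regular, then every $R$ satisfies*
$$\mathcal H(R)\ge\min\{H_p(x(R)),\ \mathrm{OPT}(J)+n\sqrt\Delta\}.$$
*If $x$ is balanced, then some $R$ passes all checks and has $x(R)=x$ and $\mathcal H(R)=H_p(x)$.*

### 4.4 Realization on the Lattice

**Lemma 4.6.** *There is a two-body Ising simulator with $O(1)$ spins per cell, size $n^2\,\mathrm{polylog}\,n$, strength $O(\Lambda)$ and fan-in $O(1)$, in which only local fields depend on $A$. It has a polynomial-time map $s\mapsto R(s)$ with $\hat H(s)\ge\mathcal H(R(s))$ for all $s$. Every $R$ that passes all checks equals $R(s)$ for some $s$ with $\hat H(s)=\mathcal H(R)$.*

Since $\Lambda=O(\sqrt\Delta\log^{3/2}n)$, Lemmas 4.2, 4.5 and 4.6 together prove Theorem 4.1.

**Corollary 4.7 (Optimal trade-off).** *Let $n$ be large, $\max\{1024,30\ln n\}\le\Delta\le n-1$ and $1\le\delta\le n\sqrt\Delta$. Consider simulators with error $\delta$ on all $\Delta$-bounded instances and with fan-in at most a sufficiently large constant. Up to factors polylogarithmic in $n$, the least possible $\lambda N$ is $n^2\sqrt\Delta$. So is the least possible $N$ subject to $\lambda\le1$.*

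*Proof.* Both lower bounds follow from Theorem 3.3(b). The simulator of Theorem 4.1 has error at most $3n^{-7}(\lambda N+n^2)\le1$. For unit strength, take $t=\lceil\lambda\rceil$ disjoint copies with the same relabeling and multiply each by $1/t$. This leaves the ground energy unchanged. ∎

## 5. Conclusion

For locally programmed two-dimensional simulators that preserve the ground energy, the exponent $1/2$ proposed by Dinh and Cong is optimal at nearly quadratic size. No classical or quantum encoding in this model improves it. It can be attained on every bounded instance of logarithmic precision, including those on which the standard chains need linear strength.

The lower bound does not cover layouts that depend on the signs of the couplings. Nor does it cover encodings that make an optimal solution readable without reproducing its energy. The construction inherits large constants from assignment testers, so it establishes an asymptotic limit and is not a practical design. We leave open whether the random relabeling can be removed, and what the optimal trade-off is in three dimensions.

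## A. Appendix

### A.1 Proof of Lemma 3.1

If $u>1/2$, the claimed bound exceeds $2$ and is trivial. Assume $u\le1/2$ and put $w=p\theta^2$.

Given $\sigma$, the density of the planted law with respect to $P_0^S$ is $\prod_{ij\in S}(1-\theta J_{ij}\sigma_i\sigma_j)$. With $\sigma'$ an independent copy of $\sigma$,
$$1+\chi^2(P_1^S\|P_0^S)=\mathbb E_{\sigma,\sigma'}\prod_{ij\in S}(1+w\sigma_i\sigma_j\sigma_i'\sigma_j')=\sum_Uw^{|U|}.$$
The sum is over the edge sets $U\subseteq S$ in which every degree is even. Each such set is an edge-disjoint union of cycles. The sum is therefore at most $\prod_Z(1+w^{|Z|})\le\exp\sum_Zw^{|Z|}$, where $Z$ ranges over the cycles of $S$.

Let $M$ be the adjacency matrix of $S$. The number of cycles of length $\ell\ge3$ is at most
$$\frac{\operatorname{tr}M^\ell}{2\ell}\le\frac{(\operatorname{tr}M^2)^{\ell/2}}6\le\frac{(2s)^{\ell/2}}6 .$$
Hence $\sum_Zw^{|Z|}\le u^3/(6(1-u))\le u^3/3$, and $\chi^2\le e^{u^3/3}-1\le u^3$. By Cauchy–Schwarz, $\|P_1^S-P_0^S\|_1\le u^{3/2}$. ∎

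### A.2 Proof of Lemma 3.2

The simulator's randomness is independent of $J$, so we may fix it. Let $K$ be a power of two. Tile $\mathbb Z^2$ by nested dyadic boxes of sides $k=1,2,\dots,K$, all shifted by one uniform vector in $\{0,\dots,K-1\}^2$. Let $c_k$ count the terms whose plaquettes lie in no single box of side $k$. The mean of $c_k$ over shifts is at most $2N/k$.

Fix a shift. For a box $X$, let $F_X(J)$ be the ground energy of the terms contained in $X$. Let $F_k$ be the sum of $F_X$ over boxes of side $k$. Ground energies add over disjoint sets of cells, and adding one term changes a ground energy by at most $\lambda$. Therefore $F_1=0$ and $|F-F_K|\le\lambda c_K$.

For a box $X$ of side $2k$, put $d_X=F_X-\sum_YF_Y$, summing over its four children $Y$. Then
$$F_{2k}-F_k=\sum_Xd_X,\qquad\sum_X\max_J|d_X(J)|\le\lambda c_k .$$
Each $d_X$ depends on a fixed set of at most $4qk^2$ couplings. Put $k_0=1/(p\theta^2\sqrt{8q})$. Applying Lemma 3.1 to each $d_X$ gives
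$$|\mathbb E_{P_1}F-\mathbb E_{P_0}F|\le2\lambda c_K+6\lambda\sum_{k<K}c_k\min\{1,(k/k_0)^{3/2}\}.$$

Average over shifts and let $K\to\infty$. Since $k$ runs over powers of two, the right side becomes at most
$$\frac{12\lambda N}{k_0}\sum_k\min\Big\{\frac{k_0}k,\sqrt{\frac k{k_0}}\Big\}\le\frac{12\lambda N}{k_0}\Big(2+\frac1{1-2^{-1/2}}\Big)\le200\sqrt q\,\lambda Np\theta^2 .\qquad∎$$

### A.3 Proof of Theorem 3.3

Set $\theta=32/\sqrt\Delta\le1$. In case (a), let $G$ be the given graph and $p=1$. In case (b), let $G=K_n$ and $p=\Delta/(2(n-1))$. In both cases
$$n\Delta/4\le pm\le n\Delta/2 .$$
Define each $h_u$ to be zero on any values of its couplings that do not occur in the class. We may assume $\lambda N\le n^3$, since otherwise the conclusion holds.

In case (b), every degree is binomial with mean $\Delta/2$ under both distributions. By Chernoff's bound, $J$ lies outside the class with probability at most $ne^{-\Delta/6}\le n^{-4}$. Also, $|F-\mathrm{OPT}|\le n^3+n^2$ always. Thus in both cases, and under both distributions,
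$$\mathbb E|F-\mathrm{OPT}|\le n\sqrt\Delta+1 .$$

Under $P_0$, condition on the support of $J$ and let $m'$ be its size. Each $H_p(x)$ is then a sum of $m'$ independent signs. The expected maximum of $-H_p$ over the $2^n$ configurations is at most $\sqrt{2m'n\ln2}$. By Jensen's inequality,
$$\mathbb E_{P_0}\mathrm{OPT}\ge-\sqrt{2pmn\ln2}\ge-n\sqrt\Delta .$$
Under $P_1$ we have $\mathbb E_{P_1}\mathrm{OPT}\le\mathbb EH_p(\sigma)=-\theta pm$.

Since $\theta pm\ge8n\sqrt\Delta$, these estimates give
$$\mathbb E_{P_0}F-\mathbb E_{P_1}F\ge\theta pm-4n\sqrt\Delta\ge\theta pm/2 .$$
Lemma 3.2 now yields $\lambda N\ge m/(400\sqrt q\,\theta)$, which is the claim. ∎

### A.4 Proof of Lemma 4.2

Every row and column of $A$ has Euclidean norm at most $\sqrt\Delta$. A uniform split of a set into equal halves can be generated in two steps: choose a uniform perfect matching, then orient its pairs by independent signs $\xi_t$.

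*Regularity.* Fix $I$ and $C$ of length $r$. They are equal or disjoint. Condition on the sets of spins placed in them, after which the split of $C$ is still uniform. Condition also on the matching $\{j_t,j_t'\}$, $1\le t\le r/2$, of $C$. Let $a_j$ be column $j$ restricted to $I$. The largest value of the difference in (2) is
$$D=\max_z\sum_t\xi_t\big(|\langle z,a_{j_t}\rangle|-|\langle z,a_{j_t'}\rangle|\big).$$
Split the maximum into two and apply (1) to each part. Cauchy–Schwarz in each of the $r$ rows then gives $\mathbb ED\le2r\sqrt\Delta$.

Changing one sign changes $D$ by at most $2\max_j\|a_j\|_1\le2\sqrt{r\Delta}$. The bounded differences inequality gives
$$\Pr\big[D>2r\sqrt\Delta+3r\sqrt{\Delta\ln n}\,\big]\le n^{-9}.$$
The threshold here is at most $rT$. The opposite difference has the same distribution. There are fewer than $n^2/2$ pairs $(I,C)$, so regularity fails with probability at most $n^{-7}$.

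*Balance.* Fix $I$ and a spin $j$, identified by its original label. Condition on the set of spins in $I$ and on its matching. The difference in (3) has the form $\sum_t\xi_tb_t$ with $\sum_tb_t^2\le2\Delta$. By Hoeffding's inequality, it exceeds $T$ in absolute value with probability at most $2e^{-T^2/(4\Delta)}=2n^{-9}$. There are fewer than $n^2$ pairs $(I,j)$. ∎

### A.5 Proof of Lemma 4.3

Let $I=[r]$, where $r\ge2$ is a power of two. For $y=(y_1,y_2)\in[-1,1]^r$, split into halves, put $\tilde y=(y_1,-y_2)$. Since $y+\tilde y=(2y_1,0)$,
$$\big|4y_1^\top A_{r/2}y_1-y^\top A_ry\big|=\big|\tilde y^\top A_r(2y+\tilde y)\big|\le3\|\tilde y^\top A_r\|_1 .$$
Hence $\|\tilde y^\top A_r\|_1\le rT$ implies
$$\Big|\frac{y_1^\top A_{r/2}y_1}{(r/2)^2}-\frac{y^\top A_ry}{r^2}\Big|\le\frac{3T}r. \tag{4}$$

If $y$ is the restriction of a balanced $x$, the hypothesis of (4) follows from (3). Summing over $r=2k,4k,\dots,n$ proves the second claim.

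For the first claim, let $y_1$ attain $e_{r/2}$. By the minimax theorem,
$$\min_{y_2\in[-1,1]^{I_2}}\|\tilde y^\top A_r\|_1=\max_{z\in[-1,1]^I}\big(y_1^\top A_{I_1,I}z-\|A_{I_2,I}z\|_1\big).$$
Since $y_1^\top A_{I_1,I}z\le\|A_{I_1,I}z\|_1$, the right side is at most $rT$, by the symmetry of $A$ and (2) with $C=I$. Choose a minimizing $y_2$. Multilinearity gives $y^\top A_ry\ge r^2e_r$, so (4) gives $e_{r/2}\ge e_r-3T/r$. Sum over $r$ as before. ∎

### A.6 Proof of Lemma 4.4

We use induction on $r$. If $r=1$, then $f(v)=0$, both leaf checks pass and $\mathrm{err}(v)=0$.

Let $r\ge2$. The check at $v$ passes, because its weight exceeds $f(v)$. Write
$$g_{ab}=g^{v_{ab}},\qquad t_{ab}=(x^v|_{I_a})^\top A_{I_a,C_b},\qquad\varepsilon_{ab}=\|g_{ab}-t_{ab}\|_1 .$$
By (V1), $\varepsilon_{ab}=\mathrm{err}(v_{ab})$. By (V2), $\mathrm{err}(v)\le\sum_{a,b}\varepsilon_{ab}$. If every child has $f(v_{ab})<r/2$, the induction hypothesis finishes the proof.

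Otherwise, by symmetry, assume $f(v_{11})\ge r/2$. The other three children have total failed weight $f'=f(v)-f(v_{11})<r/2$. In particular $f'\le f(v)/2$. The induction hypothesis applies to each of them, so
$$\varepsilon:=\varepsilon_{12}+\varepsilon_{21}+\varepsilon_{22}\le4T(\log_2r-1)f'\le2T(\log_2r-1)f(v).$$

Apply (2) with $z=(x^v|_{I_1},-x^v|_{I_2})$, and then (V3) with $b=2$:
$$\|t_{11}-t_{21}\|_1\le\|t_{12}-t_{22}\|_1+rT\le\varepsilon_{12}+\varepsilon_{22}+\tfrac32rT .$$
Using (V3) with $b=1$,
$$\varepsilon_{11}\le\|g_{11}-g_{21}\|_1+\varepsilon_{21}+\|t_{21}-t_{11}\|_1\le\varepsilon+2rT .$$
Finally, $r\le2f(v)$, so
$$\mathrm{err}(v)\le2\varepsilon+2rT\le4T(\log_2r-1)f(v)+4Tf(v).\qquad∎$$

### A.7 Proof of Lemma 4.5

*A passing assignment.* Given a balanced $x$, set $x^v=x|_I$ and $g^v=(x|_I)^\top A_{I,C}$ in every verifier, and give every $\alpha$ its required value. Set every $\mu_Q=H_p(x)/n^2$. Condition (V3) follows from (3), and (E2) follows from Lemma 4.3. The other conditions are immediate. The $n^2$ leaves contribute $H_p(x)$ in total.

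*The lower bound.* Fix $R$. Write $x=x(R)$, $f=f(R)$ and $\Lambda_0=20T\log_2n$. Let $f_Q$ be the failed weight among the check of $Q$ and the checks of its private verifier, so that $f=\sum_Qf_Q$. Call a node $Q$ of side $k$ *sound* if $f_Q<k$.

A sound node passes its own check. By Lemma 4.4 it also satisfies
$$\langle g^Q,x^Q\rangle\ge(x^Q)^\top A_kx^Q-4T\log_2n\cdot f_Q .$$
If the root is sound, (E2) therefore gives
$$n^2\mu_{\rm root}\ge H_p(x)-\Lambda_0f_{\rm root}. \tag{5}$$
For any other sound node, (E2) and Lemma 4.3 give
$$\mu_Q\ge e_k-\frac{4T\log_2n+3T}k\ge e_n-\frac{\Lambda_0}{2k}. \tag{6}$$

Call a leaf *attached* if every node on its path from the root, including both ends, is sound. By (E1), an attached leaf holds $\mu_{\rm root}$.

Assign every other leaf to the lowest unsound node $Q$ on its path, and let $k$ be the side of $Q$. We claim that the leaf holds at least $e_n-\Lambda_0/k$. If $k=1$, this follows from $\mu\ge-1$, $e_n\le0$ and $\Lambda_0\ge1$. If $k\ge2$, all nodes below $Q$ on the path are sound. By (E1) the leaf holds the value of a sound child of $Q$, and (6) applies with side $k/2$.

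At most $k^2$ leaves are assigned to $Q$. Their total shortfall below $e_n$ is therefore at most $\Lambda_0k\le\Lambda_0f_Q$.

Let $\rho$ be the fraction of leaves that are not attached. If the root is unsound, then $\rho=1$ and (5) is not needed. If it is sound, no leaf is assigned to it. Each $f_Q$ is thus charged at most once, and
$$\sum_{\text{leaves }Q}\mu_Q\ge(1-\rho)H_p(x)+\rho\,\mathrm{OPT}(J)-\Lambda_0f .$$
Summing over the unsound nodes, with sides $k_Q$, also gives $\rho n^2\le\sum k_Q^2\le nf$. Hence $f\ge\rho n$. Since $\Lambda=\Lambda_0+\sqrt\Delta$,
$$\mathcal H(R)\ge(1-\rho)H_p(x)+\rho\big(\mathrm{OPT}(J)+n\sqrt\Delta\big).$$
This is at least the stated minimum. ∎

### A.8 Proof of Lemma 4.6

*Step 1: Constraints on boundedly many bits.* Pad each record at a node of side $r$ to $r\ell_1$ bits, where $\ell_1=O(\log n)$ is an admissible message length. Store it as a word of $4r\ell_1$ bits, whose value is given by the decoder of Section 2.3. This defines $R$ for any values of the stored bits.

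Replace each input check by one-bit constraints that pin the word of $\alpha$ to the codeword of $A_{ij}$. If the check fails, at least one of these is violated.

Any other check of weight $r$ involves at most six records, each of side $r$ or $r/2$. A circuit of size $r\,\mathrm{polylog}\,n$ tests that their words are codewords and that the messages pass the check. Apply the assignment tester to this circuit, with private auxiliary bits.

Suppose the decoded records fail the check. Then every accepted input differs from at least one stored word in more than a fraction $\delta_0$ of that word's positions. The stored input is thus at relative distance at least $\delta_0/12$ from acceptance, and a fraction at least $c_0\delta_0/12$ of the constraints is violated. Repeat the list of constraints, if necessary, until it has length at least $12r/(c_0\delta_0)$. A failed check of weight $r$ now violates at least $r$ of its $r\,\mathrm{polylog}\,n$ constraints.

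For a leaf $Q$ of the energy tree, let $\hat\mu_Q\in[-1,1)$ be the number written in the systematic bits of its word. It is a sum of one-bit terms, each of range at most one. If no constraint of the check of $Q$ is violated, the word is a codeword and $\hat\mu_Q=\mu_Q$. Otherwise $|\hat\mu_Q-\mu_Q|\le2$. With $\Lambda'=\Lambda+2$, it follows that
$$\sum_{\text{leaves }Q}\hat\mu_Q+\Lambda'\cdot\#\{\text{violated constraints}\}\ \ge\ \mathcal H(R).$$
Equality is attainable whenever $R$ passes all checks. The left side is a sum of terms that each involve $O(1)$ bits and have range at most $\Lambda'$.

*Step 2: Bounded degree.* Following Papadimitriou and Yannakakis (1991), replace each bit by one copy for each term containing it. Join the copies by equality penalties of weight $\Lambda'$ along a bounded-degree graph of edge expansion at least one. Read the bit by majority.

If $t$ copies are in the minority, at least $t$ penalties are paid. Those copies change the other terms by at most $t\Lambda'$ in total. The inequality and its equality case are therefore preserved. The incidence graph of terms and bits now has bounded degree.

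*Step 3: Layout.* We use a quadtree layout in the manner of Leiserson (1980). Host each energy node at its own square $Q$. Host each node of its verifier at the corresponding dyadic subsquare of $Q$. Host every bit and term with the record or check it came from.

A square of side $r$ lies in at most $\log_2n+1$ dyadic squares. The records it hosts occur only in checks of weight at most $2r$, and each occurs in boundedly many checks. So the square hosts $r\,\mathrm{polylog}\,n$ vertices of the incidence graph. The endpoints of any edge have the same host, or have hosts that are parent and child.

Spread the vertices of each host evenly along its diagonal in the $n\times n$ grid. Route each edge along the row of one endpoint and the column of the other. The route stays inside the larger of the two hosts.

Fix a grid point and a dyadic square $S$ containing it. A route through the point whose larger host is $S$ has an endpoint in the point's row or column. That endpoint lies on the diagonal of $S$ or of one of its children, which leaves at most six positions. Summing over the $\log_2n+1$ choices of $S$, each grid point meets $\mathrm{polylog}\,n$ vertices and routes.

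Replace each grid point by a square block of cells with polylogarithmic side. Give every vertex and route at that point its own row and column of the block, prolonged into the adjacent blocks. Objects that must be connected now cross, and each cell is used $O(1)$ times. We obtain a drawing on $n^2\,\mathrm{polylog}\,n$ cells, with $O(1)$ vertices and routes per cell.

*Step 4: An Ising model.* Replace each route by a path of bits joined by equality penalties of weight $\Lambda'$. The term at its end reads the last bit of the path. A path whose ends disagree pays at least $\Lambda'$ and changes one term by at most $\Lambda'$. The inequality and its equality case are again preserved.

The path penalties are two-body couplings, and the pins are local fields. Every remaining term is a function of $O(1)$ bits in one cell. It can be written as the minimum, over $O(1)$ new spins, of a quadratic polynomial with coefficients $O(\Lambda)$ (Rosenberg, 1975).

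Grouping the terms by plaquette gives strength $O(\Lambda)$. Only the pins depend on $A$. Each reads one coupling and there are $O(1)$ of them per cell, so the fan-in is $O(1)$. ∎
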